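# Dynamic Variable Ordering: An Optimal Separation for Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a dynamic variable ordering can reduce the cost of Bayesian inference from nearly that of exhaustive enumeration to linear time. For every $\varepsilon>0$ there are bounded degree networks on $n$ binary variables that plain backtracking solves in time $O(n)$. On the same networks variable elimination, jointree algorithms, recursive conditioning and statically ordered value elimination need time $2^{(1-\varepsilon)n}$ under every ordering. Bacchus, Dalmao and Pitassi had shown a gap of $n^{O(\log n)}$ against $2^{n^{1/4}}$. We also show that: (1) the lower bound survives caching, nogood recording, unit propagation on the CPTs, and zero compression; (2) the same gap separates tree-like from ordered resolution; (3) for CNF formulas with search trees of any given polynomial size, the worst case cost of the best static ordering is $2^{n-n^{\beta+o(1)}}$ for an exponent $\beta$ that we determine exactly; and (4) with context specific structure, a gap of the same kind occurs in networks without zero entries.

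## 1 Introduction

A backtracking algorithm may choose its next variable after seeing the values of earlier ones. We prove that this freedom can be worth as much as one could hope. Even on bounded degree networks it can replace $2^{(1-\varepsilon)n}$ steps by $O(n)$.

The question arises from value elimination, the backtracking algorithm of Bacchus, Dalmao and Pitassi (2003). With a static ordering it matches variable elimination and recursive conditioning. Their Theorem 4 says that with a dynamic ordering it solves certain problems in time $n^{O(\log n)}$, where the standard algorithms need $2^{n^{1/4}}$. Its cache-free core, **Prob-BT**, already achieves this. They later extended the comparison to general sum-of-products problems (Bacchus, Dalmao, & Pitassi 2009).

That separation uses the string of pearls formulas. These need exponential size ordered resolution refutations (Bonet *et al.* 2000) and have quasipolynomial tree-like ones (Johannsen 2001). To our knowledge, no separation of these two proof systems with a polynomial upper bound and an exponential lower bound was known.

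Several other results are close. Some Boolean functions have linear size free decision diagrams but need structured DNNFs of size $2^{\Omega(n)}$ (Pipatsrisawat 2010; Capelli 2016; see Amarilli *et al.* 2020). There the dynamic side needs a cache, and the exponent is only some multiple of $n$. Lower bounds of $2^{(1-\varepsilon)n}$ are known for regular resolution (Beck & Impagliazzo 2013), but those formulas are equally hard for dynamic backtracking. Clause learning with restricted decision orders is studied in (Vinyals 2020; Mull, Pang, & Razborov 2020).

Our construction exploits the fact that a static ordering must leave some small set of variables until the end. Whichever set it leaves, those variables can move a single contradiction to any of linearly many places. Each place consults a different handful of the other variables, so a static search must remember nearly all of them. A dynamic search finds the place first and then reads one handful.

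The main tool is the linear size *grate* of Schnitger (1983), a graph that stays well connected when many vertices are deleted. On it we place a pebbling contradiction with OR substitution (Ben-Sasson & Wigderson 2001). Selector variables that defeat all orderings at once appear in (Segerlind 2008; Buss *et al.* 2018). Splitting constraints on extra variables goes back at least to (Alekhnovich *et al.* 2007).

Section 2 describes the algorithms and gives a general lower bound principle, and Section 3 proves the main theorem. Section 4 determines how close the static cost can come to $2^n$. Section 5 treats networks without zeros.

## 2 Static and Dynamic Search

All variables are binary and logarithms are to base 2. Arithmetic operations have unit cost. The evidence $e$ is instantiated at the start, so each conditional probability table (CPT) is a function of the unobserved variables. The posterior of a query variable $Q$ is found by computing $Pr(Q=0,e)$ and $Pr(Q=1,e)$.

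**Prob-BT** picks an unassigned variable and tries both of its values. For each value it multiplies the CPTs that have just become fully instantiated, and it recurses unless that product is zero. It then adds the two results. It has no cache, and it may pick different variables on different branches.

Our lower bound concerns a much richer class of procedures, which we call *searches*.

- A search maintains a current assignment and a set of *active* variables, which can only shrink along a branch. It branches on an active variable and adds the values of the two branches.
- The value of a branch is a product. Its terms are CPTs that have become single valued, possibly before being fully instantiated, and sums computed by the search.
- A sum may come from a recursive call, possibly on one independent component of the remaining problem, or from a cache. It carries a *dependency set*, consisting of the assignments above it that determined its terms. It is used only where these assignments hold.
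- Once a zero is found, the search may backjump to the deepest assignment responsible for it and may record the responsible assignments as a nogood.

This is how value elimination processes its factors and nogoods.

### 2.1 Nogood Derivations

A *base nogood* of a CPT is a partial assignment under which that CPT is identically zero. A *derivation* is a sequence of partial assignments, called *lines*. Each line is a base nogood, or has the form $A\cup B$ for two earlier lines $A\cup\{V=0\}$ and $B\cup\{V=1\}$. These two lines are the *premises* of the step, and $V$, which appears in neither $A$ nor $B$, is its *pivot*.

A derivation is *ordered* if, for some ordering of the variables, each pivot is the last variable of both its premises. For a CNF formula we treat each clause as a CPT. An ordered derivation of the empty line is then an ordered (Davis-Putnam) resolution refutation.

PROPOSITION 1 *Suppose a search starts from the assignment $\alpha$, branches $T$ times, and returns zero. Then there is a derivation with at most $3T+1$ lines, one of which is contained in $\alpha$. Each step corresponds to a branching on its pivot, and its premises mention only the pivot and variables assigned above that branching.*

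*Proof.* In the order in which they are computed, we attach to each zero product and zero sum a line contained in the assignments on which it depends.

A zero product has a zero term. If the term is a CPT, use the base nogood that made it zero. If it is a sum, reuse that sum's line.

A sum over $V$ is zero only if both its products are zero. If one of their lines omits $V$, reuse that line. Otherwise resolve the two on $V$. Each branching adds at most two base nogoods and one resolvent, and the top level product adds at most one line. ∎

### 2.2 Static Orderings and Unit Propagation

A variable $V$ is *forced* if giving it one of its values makes some CPT that mentions $V$ identically zero. A search is *static*, with ordering $\pi$, if it always branches either on a forced variable or on the first active variable in $\pi$.

Value elimination with a fixed ordering, forward checking and unit propagation is static. So are recursive conditioning (Darwiche 2001) and AND/OR search (Dechter & Mateescu 2007), with or without caching and propagation. For these, $\pi$ lists the cutsets of the d-tree, or the nodes of the pseudo tree, in preorder.

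Propagation lets a search depart from $\pi$. To control it we borrow a notion from coding theory (Di *et al.* 2002). A set $S$ of variables is a *stopping set* if, whenever a CPT mentions a variable of $S$, each of its base nogoods assigns at least two variables of $S$.

For disjoint sets $O$ and $S$, a derivation is *$(O,S)$-separated* if no step with pivot in $O$ has a premise that mentions $S$. An ordered derivation is $(O,S)$-separated whenever all of $O$ precedes all of $S$.

PROPOSITION 2 *Let $S$ be a stopping set not assigned by $\alpha$, and let all of $O$ precede all of $S$ in $\pi$. For a static search with ordering $\pi$, the derivation of Proposition 1 is $(O,S)$-separated.*

*Proof.* The first variable of $S$ assigned on a branch cannot have been forced, since $S$ is a stopping set. It was therefore the first active variable in $\pi$. So no variable of $O$ was active at that point or anywhere below it. ∎

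### 2.3 What a Static Search Must Remember

The next proposition is a form of the interpolation argument for ordered resolution; compare (Bonet *et al.* 2000; Singh *et al.* 2026).

PROPOSITION 3 *Consider an $(O,S)$-separated derivation. Let $\rho$ assign all variables outside $S$ and contain some line, and let $N$ be the first line contained in $\rho$. Then every complete assignment $\tau\supseteq\rho$ contains a base nogood whose assignments to $O$ all belong to $N$.*

*Proof.* Walk backwards from $N$, always moving to the premise that agrees with $\tau$ on the pivot, until a base nogood is reached. Every line visited is contained in $\tau$.

Each premise visited comes before $N$, so it is not contained in $\rho$. Hence it mentions $S$, and the pivot of its step is not in $O$. A step removes only its pivot, so the assignments that the base nogood makes to $O$ survive in $N$. ∎

## 3 Performance Guarantees

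Large treewidth alone makes dense tables expensive. The difficulty lies in defeating static algorithms that exploit zeros.

Besides static searches we consider *table computations*. These combine the CPTs by pairwise multiplication along a binary tree, and may sum out a variable once all of its CPTs have been combined. Variable elimination and the collect phase of a jointree algorithm have this form. We charge only for nonzero entries, which allows for zero compression.

THEOREM 1 *For every $\varepsilon>0$ there is a constant $\Delta$ such that the following holds for infinitely many $n$. There is a Bayesian network with $n$ binary variables (evidence included) whose moral graph has degree at most $\Delta$, together with evidence $e$ of positive probability and a query variable $Q$, such that:*

1. *Prob-BT with a dynamic ordering computes $Pr(Q\mid e)$ in time and space $O(n)$.*
2. *Every static search for $Pr(Q=1,e)$ branches at least $2^{(1-\varepsilon)n}$ times, whatever its ordering.*
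3. *Every table computation of $Pr(Q=1,e)$ builds a table with at least $2^{(1-\varepsilon)n}$ nonzero entries.*

The constants in $O(n)$ depend on $\varepsilon$. The upper bound is proportional to the size of the input.

The lower bounds cannot hold with $\varepsilon=0$. A moral graph of degree $\Delta$ has an independent set of size at least $n/(\Delta+1)$. Eliminating that set first solves the problem in time $n^{O(1)}2^{(1-1/(\Delta+1))n}$.

### 3.1 The Networks

We use the following theorem of Schnitger (1983), which is also stated in (Blocki & Cinkoske 2021). *There are constants $c_0,c_1>0$ such that, for infinitely many $m$, some directed acyclic graph with $m$ inputs, $m$ outputs and $O(m)$ vertices and edges has this property: after any $c_0m$ or fewer vertices are deleted, at least $c_1m^2$ input-output pairs are still joined by directed paths.*

PROPOSITION 4 *There is a constant $\eta>0$ such that for infinitely many $L$ there is a directed graph $G$ on $\{1,\dots,L\}$ with the following properties. Its in-degrees and out-degrees are at most 3. Every edge goes from a smaller to a larger vertex, and all edges $(u,u+1)$ are present. After any $\eta L$ or fewer vertices are deleted, some remaining vertex reaches at least $\eta L$ vertices.*

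*Proof.* In Schnitger's graph, after the deletion, some input reaches at least $c_1m$ outputs. Replace each vertex by a directed path with one vertex for each incident edge, placing the incoming edges first. The new graph has $L=\Theta(m)$ vertices, and its in-degrees and out-degrees are at most 2. Deleting a new vertex does no more harm than deleting the whole path on which it lies. Finally, number the vertices topologically and add the edges $(u,u+1)$. ∎

Assume $\varepsilon<1$ and put $\delta=1/\lceil 7/\varepsilon\rceil$. Choose, in this order, a power of two $J=2^k\ge 2/(\delta^2\eta)$ and an integer $t\ge\max\{k+3,\ 2/(\delta\eta)\}$. Put
$$a=t/\delta,\qquad b=a+4Jt,\qquad \gamma=\min\{\eta,\ t/(b+1)\}.$$
Note that $\gamma<\delta\le 1/8$. Take $G$ with $L$ large, and let $X$ be a set of $M=aL$ variables. Thus $\delta M=tL$.

PROPOSITION 5 *There are subsets $Y_{j,u}$ and $D_u$ of $X$, for $1\le j\le J$ and $1\le u\le L$, with these properties.*

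*(a) For each $j$, the sets $Y_{j,1},\dots,Y_{j,L}$ are disjoint and have size $t$. For every $S\subseteq X$ with $|S|\ge\delta M$, there is a $j$ for which fewer than $\eta L$ of these sets miss $S$.*

*(b) Each $D_u$ has bounded size, and each variable lies in boundedly many of them. Any $\gamma L$ or more of the $D_u$ leave fewer than $\delta M$ variables of $X$ uncovered.*

*Proof.* (a) For each $j$ independently, choose the disjoint sets uniformly at random. Fix $S$ and $j$. The probability that at least $\eta L$ of the sets miss $S$ is at most
$$2^L(1-\delta)^{\eta tL}\le e^{-\delta\eta tL/2}=e^{-\delta^2\eta M/2}.$$
So all $J$ choices fail with probability at most $e^{-M}$. There are only $2^M$ sets $S$.

(b) Fix an integer $d>4a/(\delta\gamma)$, and form each $D_u$ by $d$ independent uniform draws from $X$. A given family of at least $\gamma L$ sets misses a given set of at least $\delta M/2$ variables with probability at most $e^{-\delta d\gamma L/2}<e^{-2M}$. There are at most $2^{L+M}$ such pairs. Hence, for some outcome, every such family leaves fewer than $\delta M/2$ variables uncovered.

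Now remove from all the sets each variable that lies in more than $2d/(\delta a)$ of them. At most $\delta M/2$ variables are removed. ∎

Also partition $X$ arbitrarily into sets $Y_{0,1},\dots,Y_{0,L}$ of size $a$. An assignment to $X$ can be read in any of the *modes* $0,1,\dots,J$.

- In mode 0, vertex $u$ is *violated* if some variable of $Y_{0,u}$ equals 1.
- In mode $j\ge1$, vertex $v$ is *marked* if $v=1$ or some variable of $Y_{j,v}$ equals 1. Vertex $u$ is *violated* if it is marked and none of its out-neighbors is marked.

Let $Z_u$ be the union of $Y_{0,u}$ and all the sets $Y_{j,v}$ with $j\ge 1$ and with $v$ equal to $u$ or an out-neighbor of $u$. In every mode, $Z_u$ determines whether $u$ is violated. We have $|Z_u|\le b$, and each variable lies in at most $4J+1$ of the sets $Z_u$.

The network has three kinds of variables.

1. The variables of $X$ are roots with uniform priors.
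2. There are $L$ *selectors* $(Q_u,\sigma_u)$, each consisting of a bit $Q_u$ and $k$ bits encoding $\sigma_u\in\{1,\dots,J\}$. The bits of the first selector are uniform roots. Each bit of selector $u+1$ is a deterministic copy of the corresponding bit of selector $u$. A selector names mode 0 if $Q_u=0$, and mode $\sigma_u$ otherwise.
3. For each $u$ and each $i\in\{0,1\}$ there is a variable $E_{u,i}$ whose parents are selector $u$ and $Z_u\cup D_u$. It equals 0 if $u$ is violated in the mode named by selector $u$ and the parity of $D_u$ is $i$. Otherwise it equals 1.

The evidence is that every $E_{u,i}$ equals 1, and the query variable is $Q=Q_1$. The moral graph has bounded degree, and
$$n=M+(k+3)L\le(1+\delta)M.$$

The evidence holds exactly when no vertex is violated. In mode 0 this happens when all of $X$ is zero, so $Pr(e)>0$. In any other mode the largest marked vertex is violated, so $Pr(Q=1,e)=0$.

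We will use one further fact:

$(*)$ *Every base nogood of the CPT of $E_{u,i}$ assigns all of $D_u$.*

Indeed, an unassigned variable of $D_u$ can be set so that the parity differs from $i$, and this makes the entry 1.

### 3.2 Backtracking Takes Linear Time

Prob-BT first instantiates the selectors in order. A wrong copy gives an immediate zero, so only $2J$ branches survive, each of length $O(L)$. The rest of the ordering depends on the mode.

In mode 0, instantiate $Y_{0,1},Y_{0,2},\dots$ in turn. In mode $j\ge1$, instantiate $Y_{j,L},Y_{j,L-1},\dots,Y_{j,2}$ in turn.

Suppose a variable first receives the value 1, and that it lies in the set for vertex $u$. Then $u$ is violated whatever the remaining values are. In mode $j\ge 1$ this holds because the out-neighbors of $u$ have already been found unmarked. Now instantiate the rest of $Z_u\cup D_u$. This subtree has bounded size, and on each of its branches $E_{u,0}$ or $E_{u,1}$ yields zero.

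If no 1 appears in mode $j\ge1$, then vertex 1 is violated and is handled in the same way. If no 1 appears in mode 0, the assignment is complete.

The search tree therefore has $O(L)$ nodes. Each node selects its variable in constant time and touches boundedly many CPTs. This proves part 1.

### 3.3 Static Search Takes Nearly Exhaustive Time

Fix an ordering $\pi$. Let $S_0$ consist of the last $3\delta M$ variables of $X$ in $\pi$, and let $O=X\setminus S_0$.

We first find a stopping set inside $S_0$. Start with $S=S_0$. While some $u$ satisfies
$$(Z_u\cup D_u)\cap S\neq\emptyset\quad\text{and}\quad |D_u\cap S|\le1,$$
remove $Z_u\cup D_u$ from $S$. Each round removes at most $b+1$ variables and uses a new $u$.

The first $\lceil\gamma L\rceil$ rounds would remove at most $tL+b+1\le2\delta M$ variables. They would leave at least $\delta M$ variables outside $\lceil\gamma L\rceil$ of the sets $D_u$, contrary to Proposition 5(b). So the process stops earlier, with $|S|\ge\delta M$.

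Among the CPTs that mention $X$, only the evidence CPTs have zeros. By $(*)$, the final $S$ is therefore a stopping set.

PROPOSITION 6 *An $(O,S)$-separated derivation that has a line contained in $\{Q=1\}$ has at least $2^{(1-5\delta)M}$ lines.*

*Proof.* Take $j$ as in Proposition 5(a), and call $v$ *live* if $Y_{j,v}$ meets $S$. By Proposition 4 there is a live vertex $w$ from which a set $R$ of at least $\eta L\ge\gamma L$ vertices can be reached along paths of live vertices. Put
$$F=O\setminus\bigcup_vY_{j,v},\qquad\text{so that}\qquad |F|\ge(1-4\delta)M.$$

For each assignment $\phi$ to $F$, define an assignment $\rho_\phi$ to all unobserved variables outside $S$:

- every selector names mode $j$;
- $F$ is assigned according to $\phi$;
- the variables of $Y_{j,v}\setminus S$ equal 1 for $v\le w$;
- all remaining variables outside $S$ equal 0.

Since $\rho_\phi$ sets $Q=1$, it contains a line. Let $N_\phi$ be the first such line.

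Fix $u\in R$ and a path of live vertices from $w$ to $u$. Extend $\rho_\phi$ to a complete assignment $\tau$ as follows. Set $Y_{j,v}\cap S$ to 1 if $v\le w$ or $v$ is on the path, and set the rest of $S$ to 0.

The marked vertices are exactly $1,\dots,w$ and the vertices of the path. Each of them except $u$ has a marked out-neighbor: $v+1$ if $v<w$, and the next vertex of the path otherwise. So the only CPTs that can vanish at $\tau$ are those of $E_{u,0}$ and $E_{u,1}$. By Proposition 3 and $(*)$, $N_\phi$ assigns all of $D_u\cap O$.

This holds for every $u\in R$. By Proposition 5(b), $N_\phi$ therefore fixes the value of $\phi$ on all but fewer than $\delta M$ variables of $F$. A single line can thus equal $N_\phi$ for at most $2^{\delta M}$ choices of $\phi$. Hence there are at least $2^{|F|-\delta M}$ lines. ∎

By Propositions 1, 2 and 6, a static search that branches $T$ times satisfies
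$$3T+1\ge2^{(1-5\delta)M}\ge2^{(1-6\delta)n}.$$
Since $7\delta\le\varepsilon$, part 2 follows for large $L$.

COROLLARY 2 *For every $\varepsilon>0$ there are unsatisfiable CNF formulas on $n$ variables, for infinitely many $n$, with bounded clause width and boundedly many occurrences of each variable, that have tree-like resolution refutations of size $O(n)$ and need ordered refutations of size $2^{(1-\varepsilon)n}$ under every ordering.*

*Proof.* Take one clause for each zero entry of each instantiated CPT, and add the unit clause $Q$. The search tree of Section 3.2 gives the tree-like refutation. An ordered refutation is $(O,S)$-separated. The proof of Proposition 6 applies to it, because none of the assignments $\tau$ falsifies the added clause. ∎

### 3.4 Variable Elimination and Jointrees

Consider a table computation. Descend from the root of its tree, always to the child with more evidence CPTs beneath it, until at most $4L/3$ of the $2L$ evidence CPTs remain. At least $2L/3$ of them lie *inside* this subtree, and at least $2L/3$ lie *outside*.

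Each side involves at least $L/3\ge\gamma L$ of the sets $D_u$. So all but $2\delta M$ variables of $X$ occur on both sides. These variables cannot yet have been summed out, and they index the table at this node.

The sets $D_u$ of the outside CPTs cover more than $(1-\delta)M$ variables, while $Y=\bigcup_vY_{1,v}$ has size $\delta M$. Hence some outside CPT $E_{w,i}$ has $D_w\not\subseteq Y$.

Select mode 1, and assign $Y$ so that exactly $1,\dots,w$ are marked. Only $w$ is violated. Half of the assignments to $X\setminus Y$ give $D_w$ parity $i$, and at each of these every CPT other than that of $E_{w,i}$ is positive.

Each such assignment yields a nonzero entry of the table, and at most $2^{2\delta M}$ of them yield the same entry. The table therefore has at least $2^{(1-3\delta)M-1}\ge 2^{(1-\varepsilon)n}$ nonzero entries. This proves part 3 and completes the proof of Theorem 1. ∎

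## 4 How Close Can the Static Cost Come to $2^n$?

With wide clauses and polynomial size search trees, the loss of $\varepsilon n$ in the exponent can be reduced to a power of $n$. We now determine that power.

A *search tree* for an unsatisfiable CNF formula is a decision tree in which no path repeats a variable and each leaf falsifies a clause. For $1/2<\beta<1$ put
$$r=\left\lceil\frac1{2\beta-1}\right\rceil\ge 2,\qquad c(\beta)=1+(r+1)(1-\beta).$$

THEOREM 3 *Fix $\beta\in(1/2,1)$.*

1. *For all large $n$, some CNF formula on $n$ variables has a search tree with $O(n^{c(\beta)})$ leaves, but needs ordered refutations of size $2^{n-O(n^\beta\log n)}$.*
2. *Fix $C<c(\beta)$. Every CNF formula on $n$ variables that has a search tree with at most $n^C$ leaves has an ordered refutation of size $O(2^{n-n^\beta})$.*

The function $c$ is strictly decreasing. So for trees of size $n^C$ with $C>1$, the worst case cost of the best ordering is $2^{n-n^{\beta_C+o(1)}}$, where $\beta_C=\inf\{\beta:c(\beta)\le C\}$. The exponent $\beta_C$ descends in a staircase. It equals $3/4$ throughout $7/4\le C\le2$, and it tends to $1/2$ as $C$ grows.

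### 4.1 The Lower Bound

Let $B$ be a power of two with $B=\Theta(n^{1-\beta})$. Reserve $\log B$ selector variables. From the rest form $B$ blocks of equal size $K=\Theta(n^\beta)$, leaving fewer than $B$ variables over. Let $X$ be the union of the blocks.

Put $m=\lceil K/B\rceil$ and $q=\min\{1,n/m^r\}$. By the definition of $r$, we have $qm^r=\Theta(n)$ and $m^{r-1}=O(n)$.

In each block, *choose* each $r$-element subset independently with probability $q$. Give each chosen set a uniformly random *target* among the variables of $X$ outside that block. With positive probability both of the following hold.

(i) There are $O(nB^{r+1})$ chosen sets.

(ii) For every set $W$ of $m\lceil\log n\rceil$ variables in one block, and every set $Z$ of $K$ variables of $X$ outside that block, some chosen subset of $W$ has its target in $Z$.

For (i), the expected number is at most $BqK^r\le qm^rB^{r+1}$, and Markov's inequality applies. For (ii), a given pair $W,Z$ fails with probability at most
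$$\exp\left(-\binom{|W|}{r}\frac{qK}{n}\right)=\exp(-\Omega(K\log^rn)).$$
There are at most $n^{2K}$ pairs, and $r\ge2$.

The search tree first reads the selector, which names a block. It reads that block in a fixed order until it has found $r-1$ ones, forming a set $I$. It then reads only those later variables $z$ of the block for which $I\cup\{z\}$ is chosen, until one of them equals 1. Finally it reads the target of $I\cup\{z\}$. If either scan runs out of variables, the tree stops.

The number of leaves is $O(BK^{r-1}+nB^{r+1})=O(nB^{r+1})=O(n^{c(\beta)})$. The formula has one clause for each leaf, negating the path to that leaf. Every complete assignment falsifies exactly one clause.

Given an ordered refutation, let $S$ be the last $Bm\lceil\log n\rceil=O(n^\beta\log n)$ variables of $X$, and put $O=X\setminus S$. Some block contains a set $W\subseteq S$ of size $m\lceil\log n\rceil$. Let $F$ be the part of $O$ outside this block.

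For an assignment $\phi$ to $F$, let $\rho_\phi$ select this block, agree with $\phi$, and set all other variables outside $S$ to 0. Let $N_\phi$ be the first line contained in $\rho_\phi$.

For a chosen set $A\subseteq W$, extend $\rho_\phi$ by setting $A$ to 1 and the rest of $S$ to 0. The one falsified clause mentions the target of $A$. By Proposition 3, $N_\phi$ assigns this target if it lies in $F$. By (ii), $N_\phi$ omits fewer than $K$ variables of $F$. There are thus at least $2^{|F|-K}=2^{n-O(n^\beta\log n)}$ lines. ∎

### 4.2 The Upper Bound

The plan is to place a random set of variables last, in the spirit of (Paturi, Pudlák, & Zane 1997), and to show that little of the tree remains once the other variables are assigned. We may assume $C\ge1$. Put
$$s=n^C,\qquad K=\lceil n^\beta\rceil,\qquad d=2K,\qquad p=4K/n.$$

**Choosing the ordering.** Cut the search tree at depth $d$, and call the result $T$. Write $|v|$ for the number of leaves of $T$ below a node $v$. The *class* of $v$ is the power of two $\kappa$ with $\kappa\le|v|<2\kappa$. At each internal node, call the smaller child *light*, breaking ties arbitrarily. A path enters at most $\log s$ light children.

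Call $v$ *large* if $|v|>ps$. The lowest large nodes have disjoint sets of leaves, so there are at most $1/p$ of them. Hence there are at most $d/p=n/2$ large nodes.

Put each variable that labels no large node into $S$ independently with probability $p$. An *$S$-node* is a node labeled by a variable of $S$. Let $h=\lceil C/(1-\beta)\rceil$ and $\lambda=(2C+1)\log n$. With probability $1-o(1)$ the following hold.

(i) $|S|\ge K$.

(ii) No path goes from an $S$-node to its light child more than $h$ times.

(iii) On every path from a node $v$ down to a leaf, and for every class $\kappa$, the number of $S$-nodes whose child off the path has class $\kappa$ is at most
$$\lambda\max\{1,\ p\min(d,|v|/\kappa)\}.$$

Item (i) follows from a Chernoff bound. Item (ii) fails with probability at most $s(p\log s)^{h+1}=o(1)$.

For (iii), at most $\min(d,|v|/\kappa)$ nodes on the path have such a child, and their variables are distinct. A sum of independent indicators reaches a value $x$ of at least six times its mean with probability at most $2^{-x}$. So each of the $O(s^2\log s)$ cases fails with probability at most $2^{-\lambda}$.

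Shrink $S$ to exactly $K$ variables, which preserves (ii) and (iii), and place these variables last.

**Few leaves remain.** Let $\rho$ assign a prefix of the ordering of length at least $n-K$. We count the leaves of $T$ consistent with $\rho$.

All large nodes are assigned, so $\rho$ leads to a unique first node $v_0$ with $|v_0|\le ps$. The *default path* from a node follows $\rho$ at assigned nodes and avoids the light child at unassigned ones.

A consistent leaf is specified by the light children $v_1,\dots,v_\ell$ that its path enters from unassigned nodes. By (ii), $\ell\le h$. Each $v_i$ hangs off an $S$-node on the default path from $v_{i-1}$. Fix the classes $\kappa_0\ge\kappa_1\ge\dots\ge\kappa_\ell$ of these nodes. By (iii), the number of sequences with these classes is at most
$$\lambda^\ell\prod_{i=1}^\ell\max\{1,\ \min(pd,\ 2p\kappa_{i-1}/\kappa_i)\}.$$

Suppose that $f$ of the maxima exceed 1. The ratios $\kappa_{i-1}/\kappa_i$ are at least 1, and their product is at most $ps$. So the product of the maxima is at most $\min\{(pd)^f,(2p)^fps\}$.

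- If $f\le r-1$, this is $O(n^{(2\beta-1)(r-1)})$.
- If $f\ge r$, this is $O(n^{C-(r+1)(1-\beta)})$.

Both exponents are less than 1, and there are $O(\log^hn)$ sequences of classes. Hence at most $n^{1-\xi}$ leaves are consistent with $\rho$, for some constant $\xi>0$.

**The refutation.** We define a line $N(\rho)\subseteq\rho$ for every assignment $\rho$ to a prefix of the ordering. If $\rho$ is complete, take the negation of the clause at the leaf that $\rho$ reaches in the original tree.

Otherwise let $V$ be the next variable, and consider $N(\rho\cup\{V=0\})$ and $N(\rho\cup\{V=1\})$. Take the first of these that omits $V$, or their resolvent if both mention $V$. The distinct lines so defined form an ordered refutation.

Prefixes of length at most $n-K$ contribute at most $2^{n-K+1}$ lines. Fix one of the $K$ greater lengths. At most $s2^{n-d}$ complete assignments reach depth $d$, so at most that many $\rho$ are consistent with a leaf at depth $d$.

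For any other $\rho$, the set of consistent leaves determines which leaf each completion reaches, and hence determines $N(\rho)$. There are at most $(s+1)^{n^{1-\xi}}=2^{o(n)}$ such sets. The total number of lines is therefore at most
$$2^{n-K+1}+K\left(s2^{n-2K}+2^{o(n)}\right)=O(2^{n-K}).\qquad∎$$

## 5 Context Specific Structure

The preceding lower bounds depend on how zeros are detected. A short indirect addressing argument gives a separation in which there are no zeros to detect. Here $n$ counts only the unobserved variables, and the networks have polynomial size.

A *search graph* is a rooted acyclic graph whose nodes compute functions. A sink is a constant. A product node multiplies children that test disjoint sets of variables. A decision node tests a variable and returns the value of the selected child times a constant on that edge. No path tests a variable twice.

The graph is *static* if all of its paths respect one ordering. Static graphs describe static searches that may find every decomposition into independent parts, and may share every pair of subproblems that agree up to a constant factor.

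THEOREM 4 *For infinitely many $n$ there is a polynomial size network with strictly positive CPTs and $n$ unobserved binary variables whose joint probability with the evidence has a search graph of size $O(n^2)$, but needs static search graphs of size $\Omega(2^n/n)$.*

*Proof.* Let $m=2^k$ and $n=m+k$. Take uniform roots $X_1,\dots,X_m$, and $k$ uniform bits encoding $\sigma\in\{1,\dots,m\}$. Let $p_i$ be the $i$th prime. For $h\ne i$, add an observed child of $\sigma,X_h,X_i$. Its observed value has probability $1/(2p_i)$ if $\sigma=h$ and $X_h=X_i=1$, and probability $1/2$ otherwise.

Branch on $\sigma$, and then on $X_\sigma$. The remaining variables are now independent, so $O(m^2)$ nodes suffice. Value elimination with context specific dependency sets follows this ordering by summing out each remaining variable once.

Now take a static graph. Let $X_h$ be the last of the $X_i$ in its ordering, and fix $\sigma=h$. Given values $x_i$ for $i\neq h$, changing $X_h$ from 0 to 1 multiplies the joint probability by $\prod_{i\ne h}p_i^{-x_i}$.

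The evaluation reaches at most one node that tests $X_h$, and only bits of $\sigma$ are tested below that node. So that node determines the ratio, and the ratio is 1 if no such node is reached. By unique factorization the $2^{m-1}$ ratios are distinct. Hence the graph has at least $2^{m-1}-1=\Omega(2^n/n)$ nodes. ∎

## 6 Conclusions

On bounded degree networks, backtracking without a cache can run in linear time while static search and table based elimination need $2^{(1-\varepsilon)n}$ steps. Neither side of this gap can be improved for such networks, apart from the dependence of the constants on $\varepsilon$. For CNF formulas with polynomial size search trees, Theorem 3 gives the exact exponent of the remaining saving.

Our constructions are probabilistic and their constants are large. Theorem 1 does not cover propagation on learned clauses, or algorithms that symbolically simplify the product of several CPTs. We leave open whether a gap this large holds against those methods.
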